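# Lower Bounds on the Regret of Nonlinear Estimators of Bounded Deterministic Parameters

Claude

*Autonomous unpublished manuscript*

***Abstract*—The linear minimax regret estimator of Eldar, Ben-Tal, and Nemirovski competes, over a centered ellipsoid of parameter vectors $x$, with the best linear estimator that knows $x$. We bound how far nonlinear processing can reduce its worst-case regret in a real linear model of full column rank. In Gaussian noise, no estimator gains more than a factor of 15, for any dimension and ellipsoid, whereas a factor above 2 is possible. As the peak signal-to-noise ratio (SNR) grows, the gain is limited to the Ibragimov–Hasminskii factor $\mu\le1.25$, which is sharp, plus the variance of one scalar estimate. We also consider the worst case over all noise distributions with a given covariance, for weightings that commute with the inverse covariance of the least-squares estimator. There the gain is at most a factor of 2, and there is no gain when these two matrices are equal. In the same setting we find, for every peak SNR, the infimum of the ratio of an estimator's worst-case regret to its worst-case mean-squared error.**

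***Index Terms*—Bayesian lower bounds, deterministic parameters, minimax regret, nonlinear estimation, Stein effect.**

## I. INTRODUCTION

Many estimation tasks reduce to recovering a deterministic vector $x$ from $y=Hx+w$, where the matrix $H$ and the covariance $C_w$ of the noise $w$ are given. No estimator has the smallest mean-squared error (MSE) at every $x$. When $x$ lies in a known ellipsoid, one remedy is to minimize the largest MSE over that ellipsoid [2], [3].

For this criterion, the cost of insisting on a linear estimator has been studied at length in Gaussian noise. Pinsker [3] showed that the cost vanishes asymptotically for Sobolev ellipsoids. Ibragimov and Hasminskii [4] bounded it by a constant factor for a scalar parameter. Donoho, Liu, and MacGibbon [5] showed that this factor is at most $1.25$ and extended it to diagonal problems. Juditsky and Nemirovski [6] treated general matrices, up to a logarithmic factor.

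Eldar, Ben-Tal, and Nemirovski [1] proposed a different criterion, following related work on random parameters [7]. The *regret* of an estimator is its MSE minus that of the best linear estimator designed with knowledge of $x$. They minimized the worst-case regret over linear estimators when the weighting $T$ of the ellipsoid commutes with $Q=H^*C_w^{-1}H$, and worked out the cases $T=Q$ and $T=I$ in detail. Their conclusion points to nonlinear estimators and to general weightings as possible extensions.

The MSE comparisons above do not tell us what nonlinear estimators can achieve under this criterion. Regret is a difference of two quantities that may nearly cancel, so a small relative reduction of the MSE could remove most of it. Nor do the oracle inequalities for James–Stein estimation [8], [9] apply. Their benchmark chooses a scalar multiplier, whereas the benchmark in [1] chooses an entire matrix.

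Here we prove lower bounds on the regret of [1] that hold for every measurable estimator. We are not aware of earlier bounds of this kind. In real Gaussian noise, they show that the linear minimax regret is within an absolute constant of the optimum, even if $T$ and $Q$ do not commute. When only the noise covariance is specified, as in [1], the estimator derived there for $T=Q$ turns out to be exactly minimax among all estimators.

As in [3]–[6], we use Bayes risks as lower bounds. The priors exploit a feature specific to the benchmark of [1]: a linear estimator that knows $x$ can rebuild all of $x$ from one strongly observed component. Adding such a *pilot* component makes the benchmark small, but does not help an estimator that does not know $x$.

Section II sets up the problem and describes the results. Section III proves the general Gaussian bound, and Section IV sharpens it at high SNR. Section V treats an unknown noise distribution. Section VI gives examples that test the sharpness of the bounds.

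## II. PROBLEM FORMULATION AND MAIN RESULTS

All vectors and matrices are real. We write $(\cdot)^*$ for the transpose, $\|x\|_T^2=x^*Tx$, and $\preceq$ for the semidefinite order. For scalars $a\ge0$ and matrices $S\succeq0$, put
$$f(a)=\frac{a}{1+a},\qquad f(S)=S(I+S)^{-1}.$$

The model is
$$y=Hx+w,\qquad \|x\|_T\le L, \tag{1}$$
where $H$ is $n\times m$ of rank $m$, $w$ has zero mean and covariance $C_w\succ0$, $T\succ0$, and $L>0$. The extreme eigenvalues of $Q=H^*C_w^{-1}H$ are $\sigma_{\min}$ and $\sigma_{\max}$. By [1, Eq. (9)], the best linear estimator that knows $x$ has MSE
$$\mathrm{MSE}^o(x)=\frac{\|x\|^2}{1+x^*Qx}.$$
The worst-case MSE and regret of a measurable estimator $\hat x$ are
$$\mathcal M(\hat x)=\sup E\|\hat x-x\|^2,\qquad \mathcal R(\hat x)=\sup\big\{E\|\hat x-x\|^2-\mathrm{MSE}^o(x)\big\}.$$

In the *Gaussian model*, $w$ is Gaussian and the suprema run over $\|x\|_T\le L$. In the *covariance model*, they run over all pairs consisting of such an $x$ and a zero-mean noise distribution with covariance $C_w$. Let $R_{\rm G}$ and $R_{\rm C}$ be the infima of $\mathcal R$ over all estimators in the two models. The models agree on linear estimators, for which we denote the minima of $\mathcal R$ and $\mathcal M$ by $R_{\rm lin}$ and $M_{\rm lin}$. Thus
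$$R_{\rm G}\le R_{\rm C}\le R_{\rm lin}.$$

The bounds involve the peak SNR
$$\rho=\max_{\|x\|_T\le L}x^*Qx,\qquad s=\sqrt{1+\rho}.$$
Fix any maximizer $u$ and put $v=\|u\|^2/\rho$. This is the variance of least-squares when $x$ is known to be a multiple of $u$. For $T=I$ we have $v=1/\sigma_{\max}$, and for $T=Q$ we can choose $u$ to give the same value.

We also use the Ibragimov–Hasminskii constant. Let $r(\ell)$ be the minimax MSE for the mean of a unit-variance Gaussian variable, when that mean lies in $[-\ell,\ell]$. It is known that $r(\ell)$ is the Bayes risk of a symmetric prior on this interval, and that [5]
$$\mu:=\sup_{\ell>0}\frac{f(\ell^2)}{r(\ell)}\le1.25. \tag{2}$$

Section III shows, for every $T$, that $R_{\rm lin}\le15R_{\rm G}$ and that the ratio tends to one as $\rho\to0$ (Theorem 1). Section IV shows that $R_{\rm lin}\le(\mu+o(1))R_{\rm G}+v$ as $\rho\to\infty$, uniformly over all models (Theorem 2). For a fixed model with $m\ge3$ and $L\to\infty$, the saving $R_{\rm lin}-R_{\rm G}$ tends to exactly $1/\sigma_{\max}$ (Theorem 3). Section V shows that $R_{\rm lin}\le2R_{\rm C}$ when $TQ=QT$, and that $R_{\rm lin}=R_{\rm C}$ when $T=Q$ (Theorem 4).

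The proofs use the variable $\theta=Q^{1/2}x$. Whitening and rotating the data produces $\theta+z$, with $z$ of covariance $I$, together with $n-m$ coordinates of pure noise. Linear estimators gain nothing from these extra coordinates. In our lower bounds they are taken to be independent Gaussian variables, so they do not affect Bayes risks either. We therefore work with
$$y=\theta+z,\qquad \theta\in\Theta=\{\theta:\theta^*A\theta\le1\}$$
and the loss $\|\hat\theta-\theta\|_W^2$, where $W=Q^{-1}$ and $A=L^{-2}Q^{-1/2}TQ^{-1/2}$. Every pair $A,W\succ0$ arises in this way. The benchmark and its maximum are
$$\phi(\theta)=\frac{\|\theta\|_W^2}{1+\|\theta\|^2},\qquad \Phi=\max_\Theta\phi .$$
We rotate $Q^{1/2}u$, which is a longest semi-axis of $\Theta$, onto the first coordinate. Then $A=\mathrm{diag}(1/\rho,A')$ and $W_{11}=v$.

For a prior $\nu$ on $\Theta$, let $\mathrm{mmse}(\nu)$ be its Bayes risk in Gaussian noise. Averaging the regret gives
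$$R_{\rm G}\ge \mathrm{mmse}(\nu)-E_\nu\phi. \tag{3}$$
If $S_\nu=E_\nu\theta\theta^*$, the smallest average MSE of a linear estimator is $\mathrm{Tr}\,Wf(S_\nu)$. The MSE is convex and coercive in the matrix of the estimator, and $\Theta$ is compact. Hence the minimax theorem gives
$$M_{\rm lin}=\max\{\mathrm{Tr}\,Wf(S):S\succeq0,\ \mathrm{Tr}\,AS\le1\}, \tag{4}$$
$$R_{\rm lin}=\max_\nu\{\mathrm{Tr}\,Wf(S_\nu)-E_\nu\phi\}. \tag{5}$$
Formula (4) is also a case of [6, Lemma 2.2]. A maximizer in (5) can be taken symmetric, and it is concentrated on the worst-case points of the linear minimax regret estimator.

## III. LOWER BOUND IN GAUSSIAN NOISE

The next theorem determines the minimax regret up to an absolute constant. It does not assume that $T$ and $Q$ commute.

**Theorem 1:** In the model (1) with Gaussian noise, every estimator satisfies
$$\mathcal R(\hat x)\ge\frac{f(\rho)}{12}\,\mathcal M(\hat x). \tag{6}$$
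Moreover,
$$\frac{f(\rho)}{15}M_{\rm lin}\le R_{\rm G}\le R_{\rm lin}\le f(\rho)M_{\rm lin}, \tag{7}$$
and
$$R_{\rm lin}\le\min\{15,\ 1+88\rho\}\,R_{\rm G}. \tag{8}$$

*Proof:* The argument has three steps. A prior in a plane first shows that
$$R_{\rm G}\ge f(\rho)\Phi/11, \tag{9}$$
which controls the cancellation between the MSE and the benchmark. We then deduce (6) and (7). Last, we treat small $\rho$.

We need a bound on Bayes risks that is accurate at low SNR. It uses the Cauchy–Schwarz step of Chapman and Robbins [10].

**Lemma 1:** Let $\theta,\theta'$ be independent draws from a bounded symmetric prior $\nu$ with second moment $S$. Put $\Delta=\theta-\theta'$ and $c=(\theta+\theta')/2$. Then
$$\mathrm{mmse}(\nu)\ge\tfrac12E\Big[\|\Delta\|_W^2\,e^{-\|\Delta\|^2/4}\big(1+c^*(I+S)^{-1}c\big)\Big].$$

*Proof:* Let $g$ be the standard Gaussian density and $p$ the density of $y$. A posterior variance is half the mean squared distance between two posterior draws. Also, $g(y-\theta)g(y-\theta')=e^{-\|\Delta\|^2/4}g(y-c)^2$. Therefore
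$$\mathrm{mmse}(\nu)=\tfrac12E\Big[\|\Delta\|_W^2\,e^{-\|\Delta\|^2/4}\int\frac{g(y-c)^2}{p(y)}\,dy\Big]. \tag{10}$$
For $k(y)=1+c^*(I+S)^{-1}y$, both $\int k(y)g(y-c)\,dy$ and $\int k^2p$ equal $1+c^*(I+S)^{-1}c$. By Cauchy–Schwarz, the integral in (10) is at least this number. $\square$

*Step 1.* Choose the second coordinate so that a maximizer of $\phi$ lies in the plane of the first two coordinates $(t,\eta)$. If $m=1$, omit all terms involving $\eta$. The section of $\Theta$ by this plane is $t^2/\rho+\eta^2/\ell^2\le1$, with $\ell^2\le\rho$. Write $f_1=f(\rho)$ and $f_2=f(\ell^2)$. On the section,
$$\|\theta\|_W^2\le(W_{11}f_1+W_{22}f_2)\Big(\frac{t^2}{f_1}+\frac{\eta^2}{f_2}\Big)\le(W_{11}f_1+W_{22}f_2)(1+\|\theta\|^2),$$
by the triangle and Cauchy–Schwarz inequalities. Hence
$$\Phi\le W_{11}f_1+W_{22}f_2. \tag{11}$$

Put
$$\alpha=\min\{\rho/6,\,3/4\},\qquad \gamma=\frac{\ell^2}{3+2\ell^2}.$$
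Let the pilot $t$ take the values $0,2\sqrt\alpha,-2\sqrt\alpha$ with probabilities $1/2,1/4,1/4$. Independently, let $\eta=\pm\sqrt\gamma$ with equal probabilities. This prior lies in $\Theta$, since $4\alpha/\rho\le2/3$ and $\gamma/\ell^2\le1/3$.

The posterior is a product, and the term of $\phi$ containing $W_{12}$ has mean zero. Thus (3) gives $R_{\rm G}\ge W_{11}J_1+W_{22}J_2$, where
$$J_1=\mathrm{mmse}(t)-\frac{2\alpha}{1+4\alpha},\qquad J_2=\mathrm{mmse}(\eta)-f(\gamma)+\frac{2\alpha f(\gamma)}{1+\gamma+4\alpha},$$
and the scalar Bayes risks are unweighted. In view of (11), inequality (9) follows once we show that $J_1\ge f_1^2/11$ and $J_2\ge f_1f_2/11$.

Lemma 1 gives $J_1\ge\alpha h(\alpha)$, where
$$h(\alpha)=e^{-\alpha}\frac{1+3\alpha}{1+2\alpha}+e^{-4\alpha}-\frac{2}{1+4\alpha}.$$
Suppose that $\alpha\le1/3$. Applying $e^{-a}\ge(2-a)/(2+a)$ to both exponentials,
$$h(\alpha)\ge\frac{\alpha(8-\alpha-20\alpha^2)}{(2+\alpha)(1+2\alpha)(1+4\alpha)}\ge\frac{4\alpha}{(1+6\alpha)^2}.$$
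The last step uses $8-\alpha-20\alpha^2\ge8(1-\alpha)$ and
$$2(1-\alpha)(1+6\alpha)^2-(2+\alpha)(1+2\alpha)(1+4\alpha)=\alpha(9+26\alpha-80\alpha^2)\ge0.$$
Since $\rho=6\alpha$ in this case, $J_1\ge f_1^2/9$.

For $1/3\le\alpha\le3/4$, the tangents of the two exponentials at $\alpha=0.6$ give
$$h(\alpha)\ge0.548(1.6-\alpha)\frac{1+3\alpha}{1+2\alpha}+0.09(3.4-4\alpha)-\frac2{1+4\alpha}.$$
The first term is a positive decreasing affine function times an increasing concave function, so the right side is concave. It exceeds $0.16$ at $\alpha=1/3$ and $0.14$ at $\alpha=3/4$. Hence $h>3/22$ on the interval. For either form of $\alpha$ we have $f_1^2\le\min\{\rho/4,1\}\le3\alpha/2$, and so $J_1\ge f_1^2/11$.

Turning to $J_2$, let $Z$ be standard Gaussian. By (10) and $\cosh a\le e^{a^2/2}$,
$$\mathrm{mmse}(\eta)=\gamma e^{-\gamma/2}E\frac1{\cosh(\sqrt\gamma Z)}\ge\frac{\gamma e^{-\gamma/2}}{\sqrt{1+\gamma}}\ge f(\gamma)\Big(1-\frac{\gamma-\ln(1+\gamma)}2\Big).$$
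Because $\gamma\le f_1/2$, convexity gives
$$\gamma-\ln(1+\gamma)\le f_1\big(\tfrac12-\ln\tfrac32\big)\le2f_1/21.$$
We also have $2\alpha/(1+\gamma+4\alpha)\ge f_1/3$. This follows from $\gamma\le\rho/3$ when $\alpha=\rho/6$, and from $\gamma\le1/2$ when $\alpha=3/4$. Since $f(\gamma)=f_2/3$,
$$J_2\ge\frac{f_2}3\Big(\frac{f_1}3-\frac{f_1}{21}\Big)\ge\frac{f_1f_2}{11}.$$
This proves (9).

*Step 2.* By (9), every estimator satisfies
$$\mathcal M(\hat x)\le\mathcal R(\hat x)+\Phi\le\big(1+11/f(\rho)\big)\mathcal R(\hat x),$$
which implies (6). To pass to $M_{\rm lin}$ we need the hardest-rectangle bound of [5] for nondiagonal matrices. It serves only as a tool here, and we include a proof.

**Lemma 2:** For any $A,W\succ0$, some symmetric prior $\nu$ on $\Theta$ has $\mathrm{mmse}(\nu)\ge M_{\rm lin}/\mu$.

*Proof:* Write a maximizer in (4) as $BB^*$, where $B$ has full column rank and $P=B^*AB$ is diagonal, with entries $p_k$. Put $\Gamma=B^*B$. For $X\succ0$ we have $f(BXB^*)=B(X^{-1}+\Gamma)^{-1}B^*$. So $X=I$ maximizes $\mathrm{Tr}\,B^*WB(X^{-1}+\Gamma)^{-1}$ subject to $\mathrm{Tr}\,PX\le1$. The Lagrange condition gives, for some $\lambda\ge0$,
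$$B^*WB=\lambda(I+\Gamma)P(I+\Gamma),\qquad M_{\rm lin}=\lambda\sum_kp_k(1+\Gamma_{kk}).$$

Let $\theta=B\xi$, where the $\xi_k\in[-1,1]$ are independent and $\Gamma_{kk}^{1/2}\xi_k$ has the symmetric prior attaining $r(\Gamma_{kk}^{1/2})$. Then $\theta^*A\theta\le\sum p_k\le1$. Further conditioning can only reduce an expected variance, so
$$\begin{aligned}\mathrm{mmse}(\nu)&=\lambda\sum_kp_k\,E\,\mathrm{Var}\big([(I+\Gamma)\xi]_k\mid y\big)\\&\ge\lambda\sum_kp_k(1+\Gamma_{kk})^2\,E\,\mathrm{Var}\big(\xi_k\mid y,(\xi_j)_{j\ne k}\big).\end{aligned}$$
The last expectation equals $r(\Gamma_{kk}^{1/2})/\Gamma_{kk}$, which is at least $1/[\mu(1+\Gamma_{kk})]$ by (2). $\square$

Lemma 2 gives $\mathcal M(\hat x)\ge M_{\rm lin}/1.25$. Together with (6), this proves the first inequality in (7). For the last one, use (5) and
$$E_\nu\phi\ge\frac{\mathrm{Tr}\,WS_\nu}{1+\rho}\ge\frac{\mathrm{Tr}\,Wf(S_\nu)}{1+\rho}.$$

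*Step 3.* The factor 15 in (8) follows from (7), so we may assume that $\rho\le1$. Apply Lemma 1 to a symmetric maximizer $\nu$ of (5). Put $a=\|\Delta\|^2/4$ and $b=\|c\|^2$. Then $a+b\le\rho$, $b-a=\theta^*\theta'$, and $S\preceq\rho I$. Hence
$$e^{-a}\big(1+c^*(I+S)^{-1}c\big)\ge(1-a)(1+b-\rho b)\ge1+\theta^*\theta'-\rho^2,$$
where we used $b(a+\rho)\le b(2\rho-b)\le\rho^2$. Taking expectations in Lemma 1,
$$\mathrm{mmse}(\nu)\ge(1-\rho^2)\mathrm{Tr}\,WS-\mathrm{Tr}\,WS^2.$$
Since $f(S)\preceq S-S^2+\rho^2S$, relations (3), (5), and (9) yield
$$R_{\rm lin}-R_{\rm G}\le2\rho^2\,\mathrm{Tr}\,WS\le2\rho^2(1+\rho)\Phi\le22\rho(1+\rho)^2R_{\rm G}\le88\rho R_{\rm G}.\qquad\square$$

## IV. LOWER BOUND WITH HIGH SNR

When $\rho$ is large, a strong pilot uses only a small part of the norm constraint. It can also be spread over a long interval, so that its own Bayes risk offsets its contribution to the benchmark.

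We use the following consequence of the van Trees inequality [11]. On any interval of half-length $b$, the squared-cosine prior has Fisher information $\pi^2/b^2$. Its Bayes risk in unit Gaussian noise is therefore at least
$$(1+\pi^2/b^2)^{-1}\ge1-\pi^2/b^2. \tag{12}$$

Let $m\ge2$ and $\epsilon=\rho^{-1/4}\le1/20$. Write $\theta=(t,\eta)$, now with $\eta\in\mathbb R^{m-1}$. Let $W'$ be the block of $W$ corresponding to $\eta$, and let $M'$ be the value of (4) for $(A',W')$. Estimating $t$ by $y_1$, and $\eta$ by its linear minimax MSE estimator, shows that
$$R_{\rm lin}\le M_{\rm lin}\le v+M'. \tag{13}$$

We next restrict $\eta$ to the smaller ellipsoid $\eta^*A''\eta\le1$, where
$$A''=\frac{A'+\epsilon^2W'/M'}{1-\epsilon}.$$
On this ellipsoid, $\eta^*A'\eta\le1-\epsilon$ and $\|\eta\|_{W'}^2\le M'/\epsilon^2$.

The restriction changes the minimax MSE only slightly. Let $S$ attain $M'$ in (4), and put $\tilde S=S(I+\epsilon S)^{-1}$. Comparing eigenvalues,
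$$\tilde S\preceq S,\qquad \tilde S\preceq f(S)/\epsilon,\qquad f(\tilde S)\succeq f(S)/(1+\epsilon).$$
The first two relations show that $\kappa\tilde S$ is feasible in (4) for $A''$, where $\kappa=(1-\epsilon)/(1+\epsilon)$. As $f(\kappa\tilde S)\succeq\kappa f(\tilde S)$, the value of (4) for $(A'',W')$ is at least
$$\frac{1-\epsilon}{(1+\epsilon)^2}M'\ge(1-3\epsilon)M'.$$
By Lemma 2, the smaller ellipsoid carries a symmetric prior for $\eta$ with Bayes risk at least $(1-3\epsilon)M'/\mu$.

Independently of $\eta$, give $t$ the squared-cosine prior on $[\tau/2,\tau]$, where $\tau^2=\epsilon\rho=\epsilon^{-3}$. Then $\theta\in\Theta$. The cross term of $\phi$ vanishes on average because $\eta$ is symmetric, so
$$E\phi\le v+\frac{M'/\epsilon^2}{\tau^2/4}=v+4\epsilon M'.$$
Combining this with (3) and (12),
$$R_{\rm G}\ge(1/\mu-7\epsilon)M'-16\pi^2\epsilon^3v.$$

Since $vf(\rho)\le\Phi$, inequality (9) gives $v\le12R_{\rm G}$ in the present range of $\rho$. Therefore $16\pi^2\epsilon^3v\le5\epsilon R_{\rm G}$, and
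$$M'\le\mu\,\frac{1+5\epsilon}{1-9\epsilon}\,R_{\rm G}\le(\mu+32\epsilon)R_{\rm G}.$$
Substitution into (13) proves the following statement. The case $m=1$ is immediate from $R_{\rm lin}\le v$.

**Theorem 2:** In the model (1) with Gaussian noise, for any $T\succ0$ and $\rho\ge20^4$,
$$R_{\rm lin}\le\big(\mu+32\rho^{-1/4}\big)R_{\rm G}+v. \tag{14}$$

For the two estimators worked out in [1], the additive term can be taken to be $1/\sigma_{\max}$. The next result shows that exactly this amount can be saved as the ellipsoid grows. The estimator used is Berger's version [12] of the James–Stein estimator.

**Theorem 3:** Fix $H$, $C_w$, and $T$, with $m\ge3$ and Gaussian noise. As $L\to\infty$,
$$R_{\rm lin}\to\mathrm{Tr}\,Q^{-1},\qquad R_{\rm G}\to\mathrm{Tr}\,Q^{-1}-1/\sigma_{\max}.$$
If $\hat x_{\rm LS}=Q^{-1}H^*C_w^{-1}y$ is the least-squares estimator in (1), the second limit is attained by
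$$\hat x=\hat x_{\rm LS}-(m-2)\frac{Q\hat x_{\rm LS}}{\|Q\hat x_{\rm LS}\|^2}. \tag{15}$$

*Proof:* Least-squares gives $R_{\rm lin}\le\mathrm{Tr}\,W$. Every bounded prior lies in $\Theta$ once $L$ is large. In (5), put mass $1/b$ uniformly on the sphere of radius $b$, and the remaining mass at zero. The resulting value is at least $f(b/m)\mathrm{Tr}\,W-\|W\|/b$, which tends to $\mathrm{Tr}\,W$ as $b\to\infty$.

For $R_{\rm G}$, work in an eigenbasis of $W$, and let $e$ be a unit eigenvector for its least eigenvalue $\omega=1/\sigma_{\max}$. Take a product of squared-cosine priors on the cube with center $b^2e$ and half-side $b$. As $b\to\infty$, its Bayes risk tends to $\mathrm{Tr}\,W$ by (12), and $\phi\to\omega$ uniformly on the cube. Thus $\liminf R_{\rm G}\ge\mathrm{Tr}\,W-\omega$.

In the reduced model, (15) reads $\hat\theta=y-(m-2)W^{-1}y/(y^*W^{-1}y)$. Gaussian integration by parts gives
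$$E\|\hat\theta-\theta\|_W^2=\mathrm{Tr}\,W-(m-2)^2E\frac1{y^*W^{-1}y}\le\mathrm{Tr}\,W-\omega(m-2)^2E\|y\|^{-2}.$$
We now use the standard estimate behind the James–Stein oracle inequality. If $K$ is Poisson with mean $\|\theta\|^2/2$, then
$$E\|y\|^{-2}=E\frac1{m-2+2K}\ge\frac1{m-2+\|\theta\|^2}.$$
The MSE is therefore at most $\mathrm{Tr}\,W-\omega/(1+\|\theta\|^2)$. Subtracting $\phi(\theta)\ge\omega f(\|\theta\|^2)$ leaves a regret of at most $\mathrm{Tr}\,W-\omega$ at every $\theta$. $\square$

For $Q=I$ and $m=3$, the ratio $R_{\rm lin}/R_{\rm G}$ tends to $3/2>\mu$. Hence the additive term in (14) cannot be dropped.

## V. LOWER BOUND WITH AN UNKNOWN NOISE DISTRIBUTION

We turn to the covariance model, under the assumption $TQ=QT$ of [1]. We may then take $W=\mathrm{diag}(w_k)$ and $A=\mathrm{diag}(\ell_k^{-2})$, with $\ell_1^2=\rho$.

Consider any joint distribution of $\theta\in\Theta$ and $y$ under which $y-\theta$ has conditional mean zero and conditional covariance $I$, given $\theta$. Its Bayes risk minus $E\phi$ is a lower bound on $R_{\rm C}$. We construct two such distributions whose Bayes estimators are linear. The use of discrete distributions for this purpose goes back to Hodges and Lehmann [13]. Minimax MSE over noise classes defined by a covariance constraint is studied in [14].

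For the first distribution, fix $S_k\ge0$ with $\sum S_k/\ell_k^2\le1$. Let the pairs $(\theta_k,y_k)$ be independent, with $\theta_k=\pm\sqrt{S_k}$ and $y_k=\pm\sqrt{1+S_k}$. Within a pair, the two signs are uniform and have correlation $\sqrt{f(S_k)}$. Then
$$E(y_k\mid\theta)=\theta_k,\qquad\mathrm{Var}(y_k\mid\theta)=1,\qquad E(\theta_k\mid y)=f(S_k)y_k.$$
The Bayes risk is $\sum w_kf(S_k)$, and so
$$R_{\rm C}\ge\sum_kw_k\Big(f(S_k)-\frac{S_k}{1+\sum_iS_i}\Big). \tag{16}$$

For the second distribution, suppose that $\ell_1^2=\dots=\ell_j^2=\rho$ and $j(s-1)\le\rho$. Put $a=\rho/j$ and $\beta=(s-1)/a\le1$. The coordinates of $\theta$ after the $j$th are zero and carry independent noise. On the first $j$ coordinates, proceed as follows.

- With probability $\beta$, use the first distribution with every $S_k=a$.
- Otherwise set $\theta=0$. Let $y$ be uniform on $\{\pm\sqrt{1+a}\}^j$ with probability $1/(1+a)$, and zero with the remaining probability.

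The conditional moments of the noise are as required. On these coordinates, $y=0$ forces $\theta=0$, while for $y\ne0$,
$$\Pr(\theta\ne0\mid y)=\frac{\beta(1+a)}{1+\beta a}.$$
In both cases, $E(\theta\mid y)=f(\beta a)y=f(s-1)y$. Since $E\theta_k^2=s-1$ and $\|\theta\|^2\in\{0,\rho\}$, we obtain
$$R_{\rm C}\ge\Big(f(s-1)-\frac{s-1}{s^2}\Big)\sum_{k\le j}w_k=\Big(1-\frac1s\Big)^2\sum_{k\le j}w_k. \tag{17}$$

These two bounds imply
$$R_{\rm C}\ge\frac{s-1}{s+1}\,\Phi. \tag{18}$$
Indeed, $\sum\theta_k^2/f(\ell_k^2)\le1+\|\theta\|^2$ on $\Theta$, so $\Phi=\max_kw_kf(\ell_k^2)$. If the maximum occurs at $k=1$, then (18) is (17) with $j=1$. If it occurs at $k\ne1$, use (16) with
$$S_k=\frac{s\ell_k^2}{s+1+\ell_k^2},\qquad S_1=(s-1)(1+S_k),$$
and all other entries zero. Here $S_1/\rho+S_k/\ell_k^2=1$ and $1+S_1+S_k=s(1+S_k)$. The first term of (16) is nonnegative, and the $k$th equals
$$w_k\Big(1-\frac1s\Big)f(S_k)=\frac{s-1}{s+1}\,w_kf(\ell_k^2).$$

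To compare with the linear optimum, let $\nu$ maximize (5). Put $S_k=E\theta_k^2$, $N=1+\|\theta\|^2$, and $\bar N=EN$. Using a diagonal estimator shows that $\mathrm{Tr}\,Wf(S_\nu)\le\sum w_kf(S_k)$. Since $\sum w_kS_k=E(N\phi)$, inequality (16) gives
$$R_{\rm lin}\le R_{\rm C}+\frac{E[(N-\bar N)\phi]}{\bar N}. \tag{19}$$
Now $0\le\phi\le\Phi$ and $1\le N\le s^2$. Bounding the convex function $\max\{N-\bar N,0\}$ by its chord on $[1,s^2]$, we find that the last term of (19) is at most
$$\Phi\,\frac{(s^2-\bar N)(\bar N-1)}{(s^2-1)\bar N}\le\frac{s-1}{s+1}\,\Phi.$$
By (18), it follows that $R_{\rm lin}\le2R_{\rm C}$.

More can be said for the weightings solved in [1]. If $T=Q$, then every $\ell_k^2$ equals $\rho$. From (5) and $\phi\ge\|\theta\|_W^2/s^2$,
$$R_{\rm lin}\le\max\Big\{\sum_kw_k\big(f(S_k)-S_k/s^2\big):S_k\ge0,\ \sum_kS_k\le\rho\Big\}.$$
Each summand increases up to $S_k=s-1$ and decreases afterward. If $m(s-1)\le\rho$, the maximum is the right side of (17) with $j=m$. Otherwise a maximizer has $\sum S_k=\rho$, and its value is the right side of (16). In both cases, $R_{\rm lin}\le R_{\rm C}$.

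Finally, let $T=I$, and suppose that zero is not a worst-case point of the linear minimax regret estimator. Along each ray, the regret of a linear estimator is strictly convex in the squared radius, as in the proof of [1, Lemma 1]. Thus $\nu$ lies on the boundary of $\Theta$, where $\phi=L^2/N$. By Jensen's inequality, the last term of (19) is nonpositive.

Theorem 4 collects these conclusions. Its first part follows from (18) and $\mathcal M\le\mathcal R+\Phi$.

**Theorem 4:** Consider (1) in the covariance model, with $TQ=QT$.

1. Every estimator satisfies
$$\mathcal R(\hat x)\ge\frac12\Big(1-\frac1{\sqrt{1+\rho}}\Big)\mathcal M(\hat x). \tag{20}$$
2. $R_{\rm lin}\le2R_{\rm C}$.
3. If $T=Q$, then $R_{\rm lin}=R_{\rm C}$ for every $H$, $C_w$, and $L$. The same equality holds for $T=I$ whenever $x=0$ is not a worst-case point of the linear minimax regret estimator.

Consequently, no estimator can guarantee a smaller worst-case regret than that of [1, Theorem 2] without further assumptions on the noise.

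## VI. EXAMPLES

The first three examples show how far the constants above could be improved. The fourth concerns ill-conditioned models.

*Example 1: A gain above 2 in Gaussian noise.* Take $m=1$ and $W=1$. By (17), $R_{\rm lin}\ge(1-1/s)^2$, which tends to one as $\rho\to\infty$. Let $e(a)$ be the MSE of soft thresholding at level $1/2$, as a function of $a=\theta^2$. The standard risk formulas [15] give
$$e(0)=\tfrac52\Pr(Z>\tfrac12)-g(\tfrac12)<0.42,\qquad e(a)\le\tfrac54,\qquad e'(a)={\Pr}_\theta\big(|y|\le\tfrac12\big).$$
Furthermore,
$$e'(a)\le0.383\,e^{-a/2}\cosh(\sqrt a/2)\le0.383\,e^{-3a/8}\le\frac{0.383}{(1+3a/16)^2}.$$
For $a\le3.1$, integration gives $e(a)-e(0)\le0.383a/(1+3a/16)\le f(a)$, so the regret is below $0.42$. For $a\ge3.1$, the regret is at most $5/4-f(3.1)<0.495$. Hence $R_{\rm lin}/R_{\rm G}>2$ for all large $\rho$.

*Example 2: The factor $\mu$ in (14) is sharp.* Take $T=I$, $L=1$, and $Q=\mathrm{diag}(\rho,\ell^2)$, with $\ell$ fixed and $\rho\to\infty$. Then $v=1/\rho\to0$. By (18),
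$$R_{\rm lin}\ge\frac{s-1}{s+1}\cdot\frac{f(\ell^2)}{\ell^2}.$$
Estimating $\theta_1$ by $y_1$, and $\theta_2$ by the scalar minimax rule, gives $R_{\rm G}\le1/\rho+r(\ell)/\ell^2$. Thus
$$\liminf_{\rho\to\infty}\frac{R_{\rm lin}-v}{R_{\rm G}}\ge\frac{f(\ell^2)}{r(\ell)},$$
and the supremum of the right side over $\ell$ is $\mu$.

*Example 3: The coefficient in (20) is sharp for every $\rho$.* Take $A=\mathrm{diag}(1/\rho,1/\ell^2)$, $W=\mathrm{diag}(1,f(\rho)/\ell^2)$, and $\hat\theta=((1-1/s)y_1,0)$. At $\theta=(t,\eta)$, put $q=\eta^2/\ell^2\le1-t^2/\rho$. The MSE is
$$(1-1/s)^2+f(\rho)(t^2/\rho+q),$$
and its maximum is $2(1-1/s)$.

As $\ell\to0$, the benchmark tends uniformly to $(t^2+f(\rho)q)/(1+t^2)$. The limiting regret is nondecreasing in $q$. At $q=1-t^2/\rho$, the limiting benchmark equals $f(\rho)$, so the worst-case regret tends to $(1-1/s)^2$. The ratio $\mathcal R/\mathcal M$ therefore tends to $(1-1/s)/2$.

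*Example 4: Ill-conditioned models.* For $T=I$, inequality (18) reads
$$R_{\rm C}\ge\frac{s-1}{s+1}\cdot\frac{L^2}{1+L^2\sigma_{\min}}.$$
The estimator $\hat x=0$ has regret at most $L^2$. So if $L^2\sigma_{\min}\ll1\ll L^2\sigma_{\max}$, no estimator in the covariance model has a worst-case regret appreciably below that obtained by ignoring the data. In such models, gains on particular signals, like those reported in [1], do not translate into a comparable worst-case gain.

## VII. CONCLUSION

We asked how much of the linear minimax regret of [1] can be removed by allowing arbitrary estimators. In real Gaussian noise, the largest possible improvement over all models and centered ellipsoids is a factor between 2 and 15. The improvement vanishes at low SNR. At high SNR it is asymptotically limited to the sharp factor $\mu$ and one scalar variance. When only the noise covariance is known, the improvement is at most a factor of 2 for commuting weightings, and the estimator of [1] for $T=Q$ cannot be improved at all.

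We have not determined the best constants in place of 15 in Theorem 1 and 2 in Theorem 4. Complex data and uncertainty in $H$ or $C_w$ are also not covered by these results.
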